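# The projection recursion for cone-preserving affine mappings converges on two Lorentz cones but can diverge on three

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of S.Z. Németh, the recursion $x^{n+1}=P_K(x^n-f(x^n))$ converges to a solution of the complementarity problem when $K$ is an isotone projection cone and $f$ maps $K$ continuously into itself. We determine how far this extends to finite-dimensional symmetric cones. The recursion converges for all affine mappings of $K$ into itself, and all starting points in $K$, if and only if $K$ is a product of half-lines and at most two Lorentz cones. For polynomial mappings of degree at most two, the same holds if and only if $K$ is an orthant. On the $3\times3$ positive semidefinite cone we give a linear example in which no sequence of step sizes produces convergence to a solution.

*Keywords:* Complementarity problems; Isotone projection cones; Symmetric cones; Lorentz cones; Positive mappings; Iterative methods

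## 1. Introduction

Let $K$ be a closed convex cone in a Hilbert space $H$, with dual cone $K^*$ and metric projection $P_K$, and let $f:K\to H$ be continuous. The complementarity problem $NCP(f,K)$ asks for $x\in K$ with $f(x)\in K^*$ and $\langle x,f(x)\rangle=0$. Its solutions are the stationary points of the recursion

$$x^{n+1}=P_K\big(x^n-f(x^n)\big),\qquad x^0\in K. \tag{1}$$

Continuing work of Isac and A.B. Németh [2], S.Z. Németh [1, Theorem 1] proved that (1) converges if $K$ is an isotone projection cone, $f$ is pseudomonotone decreasing and $f(x^0)\in K$. A basic class of such mappings, listed in [1, Remark 1], is given by $f(K)\subseteq K$. We call these mappings *positive*. For them every starting point is admissible, so only the hypothesis on the cone remains.

That hypothesis is restrictive. Generating isotone projection cones are latticial [3], so the only symmetric cones that satisfy it are the orthants. We find out what survives on the other symmetric cones. In the table, "converges" refers to all positive mappings of the given type and all starting points in $K$. "Can diverge" means that some such sequence has no limit.

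| Symmetric cone $K$ | Affine mappings | Mappings of degree at most two |
|---|---|---|
| Orthant | converges [1] | converges [1] |
| One or two Lorentz cones times any number of half-lines | converges | can diverge |
| Any other | can diverge | can diverge |

In particular, convergence for positive affine mappings holds on cones that are not latticial, and it is not preserved under products. The section "Preliminaries" collects the facts about symmetric cones that we need. The section "Main results" contains the convergence theorem, three counterexamples and the resulting classification.

The later extensions of [1] known to us keep some form of isotonicity. The $*$-isotone projection cones of [4] reduce to isotone projection cones in the self-dual case. The papers [5,6] use projections onto cylinders that are isotone for the order of a different cone. Closest to our setting is [7], which replaces isotonicity of $P_K$ by isotonicity of $\|P_K(\cdot)\|$. This covers every self-dual cone and yields existence theorems. Our Lemma 1 is a variant of identity (13) of [7], and our examples show that this scalar isotonicity does not suffice for convergence of (1).

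A contrast between polyhedral and nonpolyhedral cones also appears in [8], where it concerns the speed of convergent products of projections. Two of our examples are slow spirals, a mechanism familiar from descent methods (see [9]). The third uses the standard symbolic coding of expanding interval maps (see [10]).

## 2. Preliminaries

All spaces are finite-dimensional, and $\hat x=x/\|x\|$ for $x\ne0$. A pointed closed convex cone $K$ defines the order $x\le y\iff y-x\in K$. It is an *isotone projection cone* if $P_K$ preserves this order. A mapping $f:K\to H$ is *pseudomonotone decreasing* if $x\le y$ and $f(y)\in K$ imply $f(x)\in K$.

If $K=K^*$, then Moreau's theorem [11] says that

$$x=P_K(v)\iff x\in K,\quad x-v\in K,\quad \langle x,x-v\rangle=0. \tag{2}$$

A self-dual cone is *symmetric* if its linear automorphisms act transitively on its interior. Every symmetric cone is isometric to an orthogonal product of cones of the following kinds [12, Chapters III and V]:

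- half-lines;
- *Lorentz cones* $L^m=\{(t,u)\in\mathbb R\times\mathbb R^{m-1}:\|u\|\le t\}$ with $m\ge3$;
- cones of positive semidefinite Hermitian matrices of order at least three over the reals, complex numbers or quaternions, or of order three over the octonions, with the trace inner product.

Every cone of the last kind contains an isometric copy of the cone $S^3_+$ of real positive semidefinite $3\times3$ matrices.

For a Lorentz cone $L$ put $e=(1,0)$, $R(t,u)=(t,-u)$ and $[x,y]=\langle Rx,y\rangle$. The set $L\cap p^\perp$ is $\{0\}$ if $p\in\operatorname{int}L$, and it is the ray through $Rp$ if $0\ne p\in\partial L$.

If $p_1,p_2$ span different boundary rays, then $p_1+p_2\in\operatorname{int}L$, so $[p_1+p_2,x]\ge c\|x\|$ on $L$ for some $c>0$. Hence the ratio $[p_1,x]/[p_2,x]$ is a continuous function from $L\setminus\{0\}$ to $[0,\infty]$. It is zero only on the ray of $p_1$ and infinite only on the ray of $p_2$. Where it is at most $1$, we have $[p_2,x]\ge c\|x\|/2$.

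Three vectors spanning different boundary rays can be multiplied by positive numbers so that $[p_i,p_j]=1$ for all $i\ne j$. We then call them a *normalized triple*.

We identify the space of $L^3$ with $\mathbb R\times\mathbb C$. For $(t,u)\in\partial L^3$ and $(m_0,\mu)\in L^3$, the usual projection formula gives

$$P_{L^3}\big((t,u)-R(m_0,\mu)\big)=t^+\Big(1,\frac{u+\mu}{|u+\mu|}\Big),\qquad t^+=\frac{t-m_0+|u+\mu|}{2}, \tag{3}$$

if $t^+>0$. Otherwise the projection is $0$.

The letter $C$ denotes positive constants whose value may change from one occurrence to the next.

## 3. Main results

The convergence theorem rests on three lemmas.

**Lemma 1.** *Let $K$ be self-dual, $x,y\in K$ and $x^+=P_K(x-y)$. Then $\|x^+\|\le\|x\|$. If $x^+\neq0$, then*

$$\|x\|-\|x^+\|=\langle\hat x^+,y\rangle+\tfrac12\|x\|\,\|\hat x^+-\hat x\|^2, \tag{4}$$

*and both terms on the right are nonnegative.*

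**Proof.** If $x=0$, then $x^+=0$ by (2). If $x^+\ne0$, then (2) gives $\|x^+\|=\|x\|\langle\hat x^+,\hat x\rangle-\langle\hat x^+,y\rangle$, which is (4). Self-duality gives $\langle\hat x^+,y\rangle\ge0$. $\square$

**Lemma 2.** *Let $L$ be a Lorentz cone, $x,y,p_1,p_2\in L$ and $x^+=P_L(x-y)\ne0$. Let $\omega\ge0$ satisfy $\omega\langle p_2,e\rangle\le\langle p_1,e\rangle$. If*

$$[p_1,x]+\langle p_1,y\rangle\le\omega\big([p_2,x]+\langle p_2,y\rangle\big),$$

*then $[p_1,x^+]\le\omega[p_2,x^+]$.*

**Proof.** By (2), $x^+-x+y=\nu Rx^+$ for some $\nu\ge0$, and $\nu>0$ only if $x^+\in\partial L$. Apply $R$ and use $Rv=2\langle v,e\rangle e-v$ to obtain

$$(1+\nu)x^+=x+Ry-\delta e,\qquad \delta=2\langle x-x^+,e\rangle.$$

If $\nu=0$, then $\delta=2\langle y,e\rangle\ge0$. If $\nu>0$, then again $\delta\ge0$, since otherwise the right side would be interior to $L$. Now apply the functional $[p_1-\omega p_2,\cdot\,]$ to both sides. $\square$

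**Lemma 3.** *Let $L,L'$ be Lorentz cones and $B$ a linear mapping with $B(L')\subseteq L$.*

*(a) If $\operatorname{rank}B\ge2$, then $Bq\ne0$ and $B^\top p\ne0$ for all nonzero $q\in L'$ and $p\in L$.*

*(b) Let $(p_i)$ and $(q_i)$ be normalized triples in $L$ and $L'$ with $\langle p_i,Bq_i\rangle=0$ for $i=1,2,3$. Then there is $b\ge0$ such that $B^\top p_i=bRq_i$ for all $i$. If $b=0$, then $B=0$.*

**Proof.** Self-duality gives $B^\top(L)\subseteq L'$.

(a) If $Bq=0$, then $B^\top(L)\subseteq L'\cap q^\perp$, which is at most a ray. So $\operatorname{rank}B\le1$. The same argument applies to $B^\top$.

(b) We have $Bq_i=\beta_iRp_i$ and $B^\top p_i=b_iRq_i$ with $\beta_i,b_i\ge0$. For $i\ne j$ it follows that $\beta_i=\langle p_j,Bq_i\rangle=b_j$. As there are three indices, all six numbers coincide. If they vanish, then $B$ vanishes at the interior point $q_1+q_2$, so $B=0$. $\square$

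**Theorem 1.** *Let $K$ be a product of half-lines and at most two Lorentz cones, and let $f$ be affine with $f(K)\subseteq K$. Then, for every $x^0\in K$, the recursion (1) converges to a solution of $NCP(f,K)$.*

**Proof.** Any limit is a fixed point, so only convergence needs proof. By adding factors that stay at zero, we may assume $K=L\times L'\times\mathbb R^k_+$. We have $f(0)\in K$, and the linear part of $f$ preserves $K$. After adding one more half-line, whose coordinate stays equal to $1$, we may therefore assume that $f$ is linear. Its blocks $A_{ij}$, $1\le i,j\le3$, map the $j$th factor into the $i$th.

Denote the iterates by $(x^n,z^n,s^n)$ and put

$$y^n=A_{11}x^n+A_{12}z^n+A_{13}s^n,\qquad \tilde y^n=A_{21}x^n+A_{22}z^n+A_{23}s^n.$$

Thus $x^{n+1}=P_L(x^n-y^n)$ and $z^{n+1}=P_{L'}(z^n-\tilde y^n)$. The vectors $s^n$ decrease to a limit $s^\infty$. Discard finitely many iterates and delete the coordinates of $s^n$ that eventually vanish. Then

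$$s^n-s^{n+1}=A_{31}x^n+A_{32}z^n+A_{33}s^n. \tag{5}$$

By symmetry, it suffices to derive a contradiction from the assumption that $\{x^n\}$ diverges. By Lemma 1, $\|x^n\|$ then decreases to a positive limit, $\hat x^{n+1}-\hat x^n\to0$, and

$$\sum_n\langle\hat x^{n+1},y^n\rangle<\infty. \tag{6}$$

A bounded divergent sequence whose steps tend to zero has infinitely many cluster points. So the set $\Omega$ of cluster points of $\{\hat x^n\}$ is infinite. By (6), $\langle p,A_{11}p\rangle=0$ for all $p\in\Omega$.

If $x^{n+1}\in\operatorname{int}L$, then $x^n=x^{n+1}+y^n\in\operatorname{int}L$. If infinitely many $x^n$ were interior, the whole sequence would thus be decreasing in $L$, hence convergent. Therefore $\Omega\subseteq\partial L$.

*Step 1. For every $p\in\Omega$ and every neighbourhood $U$ of $p$,*

$$\sum_{n:\ \hat x^n\in U}\varepsilon_n=\infty,\qquad\text{where }\varepsilon_n=\|A_{12}z^n+A_{13}s^n\|. \tag{7}$$

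Choose a normalized triple with $\hat p_i\in\Omega$ and $\hat p_1=p$. By Lemma 3(b), $A_{11}^\top p_i=aRp_i$ for some $a\ge0$. Hence

$$(1+a)[p_i,x^n]\le[p_i,x^n]+\langle p_i,y^n\rangle\le(1+a)[p_i,x^n]+C\varepsilon_n.$$

Put $\omega_n=[p_1,x^n]/[p_2,x^n]$. Take $\eta\in(0,1]$ so small that $\eta\langle p_2,e\rangle\le\langle p_1,e\rangle$ and that $\omega_n\le\eta$ implies $\hat x^n\in U$. When $\omega_n\le\eta$, the number $[p_2,x^n]$ is bounded away from zero. So Lemma 2 gives

$$\omega_{n+1}\le\omega_n+C\varepsilon_n\quad\text{whenever the right side is at most }\eta.$$

Suppose the sum in (7) is finite. Choose $N$ such that $\omega_N<\eta/2$ and the terms with $n\ge N$ sum to less than $\eta/(2C)$. By induction, $\omega_n\le\eta$ for all $n\ge N$. This contradicts $\hat p_2\in\Omega$.

*Step 2. The structure of the blocks.* Suppose $0\neq v\in L$ and $y^n-c_nv\in L$ for all $n$, where $c_n\ge0$. If $p\in\Omega$ and $\langle p,v\rangle>0$, then (6) gives $\sum_{\hat x^n\in U}c_n<\infty$ for a small neighbourhood $U$ of $p$. At most one $p\in\Omega$ has $\langle p,v\rangle=0$.

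Apply this to the nonzero columns of $A_{13}$ and use (7). For all but finitely many $p\in\Omega$, we obtain

$$\sum_{n:\ \hat x^n\in U}\|A_{12}z^n\|=\infty\quad\text{for every neighbourhood }U\text{ of }p. \tag{8}$$

In particular, $z^n\ne0$ for all $n$. Also $\operatorname{rank}A_{12}\ge2$. Otherwise $A_{12}z^n=c_nv$ for a fixed $v$, and the same observation would contradict (8).

Call a pair $(p,q)$ of unit vectors *heavy* if, for each of its neighbourhoods $W$, the sum of $\|z^n\|$ over all $n$ with $(\hat x^n,\hat z^n)\in W$ is infinite. By (8) and compactness, infinitely many $p\in\Omega$ belong to heavy pairs. The numbers

$$\kappa_n=(n+1)^{-2}+\big(\|x^n\|-\|x^{n+1}\|\big)+\big(\|z^n\|-\|z^{n+1}\|\big)+\|s^n-s^{n+1}\|$$

are summable. Hence each heavy pair has a subsequence along which

$$(\hat x^n,\hat z^n)\to(p,q)\quad\text{and}\quad\kappa_n/\|z^n\|\to0. \tag{9}$$

Along it, (4) shows that $\hat z^{n+1}\to q$. Moreover $\langle\hat x^{n+1},y^n\rangle$, $\langle\hat z^{n+1},\tilde y^n\rangle$ and the coordinates of (5) are $o(\|z^n\|)$. Each of these quantities is a sum of three nonnegative terms. Taking limits term by term, after dividing the terms containing $z^n$ by $\|z^n\|$, gives

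$$\langle p,A_{11}p\rangle=\langle p,A_{12}q\rangle=\langle q,A_{21}p\rangle=\langle q,A_{22}q\rangle=0, \tag{10}$$

$$\langle p,A_{13}s^\infty\rangle=\langle q,A_{23}s^\infty\rangle=0,\qquad A_{31}p=A_{32}q=0. \tag{11}$$

By Lemma 3(a), the equation $\langle p,A_{12}q\rangle=0$ forces $q\in\partial L'$, and each of $p,q$ determines the other. So there are normalized triples $(p_i)$ and $(q_i)$ such that every $(\hat p_i,\hat q_i)$ is heavy. By (10) and Lemma 3(b), there are numbers $a_{jl}\ge0$ with

$$A_{11}^\top p_i=a_{11}Rp_i,\quad A_{12}^\top p_i=a_{12}Rq_i,\quad A_{21}^\top q_i=a_{21}Rp_i,\quad A_{22}^\top q_i=a_{22}Rq_i.$$

Since $p_1+p_2$ and $q_1+q_2$ are interior points, (11) shows that $A_{31}$, $A_{32}$, $A_{13}s^\infty$ and $A_{23}s^\infty$ all vanish. Thus $s^n=(I-A_{33})^ns^0$. A convergent orbit of a linear mapping converges geometrically, so for some $\gamma\in(0,1)$,

$$\|A_{13}s^n\|+\|A_{23}s^n\|\le C\gamma^{2n}. \tag{12}$$

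*Step 3. The iterates are trapped near one heavy pair.* We have

$$[p_i,x^n]+\langle p_i,y^n\rangle=(1+a_{11})[p_i,x^n]+a_{12}[q_i,z^n]+\langle p_i,A_{13}s^n\rangle,$$

$$[q_i,z^n]+\langle q_i,\tilde y^n\rangle=a_{21}[p_i,x^n]+(1+a_{22})[q_i,z^n]+\langle q_i,A_{23}s^n\rangle.$$

Now put

$$\omega_n=\max\left\{\frac{[p_1,x^n]}{[p_2,x^n]},\frac{[q_1,z^n]}{[q_2,z^n]}\right\}.$$

If $\omega_n\le1$, then $[p_2,x^n]\ge1/C$ and $[q_2,z^n]\ge\|z^n\|/C$. Apply Lemma 2 in both factors and use (12). For every sufficiently small $\eta>0$, we get

$$\omega_{n+1}\le\omega_n+\frac{C\gamma^{2n}}{a_{21}+\|z^n\|}\quad\text{whenever the right side is at most }\eta. \tag{13}$$

By (2) and (10), $q_1$ is a fixed point of the continuous, positively homogeneous mapping $z\mapsto P_{L'}(z-A_{22}z)$. So we may also require of $\eta$ that

$$\|P_{L'}(z^n-A_{22}z^n)\|\ge\tfrac{1+\gamma}{2}\|z^n\|\quad\text{whenever }\omega_n\le\eta. \tag{14}$$

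Take a large $N$ in the subsequence (9) for $(\hat p_1,\hat q_1)$. Then $\omega_N<\eta/2$ and $\|z^N\|\ge(N+1)^{-2}\ge\gamma^N$. We claim that, for all $n\ge N$,

$$\omega_n\le\frac\eta2+C\sum_{N\le j<n}\gamma^j\le\eta\qquad\text{and}\qquad a_{21}+\|z^n\|\ge\gamma^n.$$

Assume both statements for $n$. The first follows for $n+1$ from (13). The second is automatic for large $N$ if $a_{21}>0$. If $a_{21}=0$, then $A_{21}=0$ by Lemma 3(b). In that case (12), (14) and the nonexpansiveness of $P_{L'}$ give

$$\|z^{n+1}\|\ge\tfrac{1+\gamma}2\gamma^n-C\gamma^{2n}\ge\gamma^{n+1}.$$

This proves the claim, which contradicts $\hat p_2\in\Omega$. $\square$

**Remark 1.** Theorem 1 covers every constant step size $\lambda>0$, because $\lambda f$ is again positive and affine. It does not extend to all affine mappings admitted in [1, Theorem 1]. On $L^3$ put $\ell(t,u)=t-\operatorname{Re}u$ and $f(x)=(1,i)-10\ell(x)e$. This mapping is monotone decreasing, and $f(x^0)\in L^3$ for $x^0=(1,1)$. By (3), $\ell(x^1)=1/\sqrt2-1/2>1/5$. Whenever $\ell(x^n)\ge1/5$, we have $-f(x^n)\in L^3$, so $\ell(x^{n+1})=11\ell(x^n)-1\ge\ell(x^n)+1$. The sequence is therefore unbounded.

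Nor does Theorem 1 extend to positive mappings of degree two.

**Example 1.** On $L^3$ let

$$f(t,u)=R\big(t+s^2,\ (1+is)u\big),\qquad s=t-1.$$

Since $(t+s^2)^2-t^2(1+s^2)=s^2\ge0$, the mapping is positive. Start from $x^0=(2,2)$ and write $x^n=(1+s_n)(1,e^{i\theta_n})$. As long as $0<s_n\le1$, formula (3) gives

$$\theta_{n+1}=\theta_n+\arctan\frac{s_n}2,\qquad s_n-s_{n+1}=\frac{s_n^2-(1+s_n)\big(\sqrt{4+s_n^2}-2\big)}{2}\in\Big[\frac{s_n^2}4,\frac{s_n^2}2\Big].$$

Hence $s_n$ stays positive and decreases to $0$. As $s_{n+1}\ge s_n(1-s_n/2)$, this forces $\sum s_n=\infty$. So $\theta_n\to\infty$ with increments tending to zero, and every point $(1,e^{i\theta})$ is a cluster point.

On the semidefinite cone, an orthogonal automorphism already produces such a spiral.

**Theorem 2.** *Let $Q(\zeta,h)=(i\zeta,h)$ be the quarter turn of $\mathbb R^3=\mathbb C\times\mathbb R$, and let $f(X)=QXQ^\top$ on $K=S^3_+$. Let $X^0=uu^\top$, where $u=(\zeta,h)$ with $\zeta\ne0$ and $h\ne0$. For any step sizes $\lambda_n>0$, the sequence*

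$$X^{n+1}=P_K\big(X^n-\lambda_nf(X^n)\big)$$

*does not converge to a solution of $NCP(f,K)$. If $\sum\lambda_n=\infty$, its cluster points form a circle.*

**Proof.** Suppose $X^n=\rho_nu_nu_n^\top$, where $\rho_n>0$ and $u_n=(\zeta_n,h_n)$ is a unit vector with $\zeta_n\ne0$ and $h_n\ne0$. Put $c_n=\langle u_n,Qu_n\rangle=h_n^2\in(0,1)$. By the intermediate value theorem, there is $t_n\in(0,c_n)$ with

$$\lambda_n(c_n-t_n)=t_n(1-t_nc_n). \tag{15}$$

Direct multiplication shows that $u_n-t_nQu_n$ is an eigenvector of $X^n-\lambda_nf(X^n)$ with eigenvalue $\rho_n(1-t_nc_n)>0$. This matrix has at most one positive eigenvalue. So $X^{n+1}$ has the same form as $X^n$, with

$$\rho_{n+1}=\rho_n(1-t_nc_n),\qquad u_{n+1}\text{ a positive multiple of }\big((1-it_n)\zeta_n,\ (1-t_n)h_n\big).$$

The ratio $\kappa_n=h_n^2/|\zeta_n|^2\ge c_n$ satisfies

$$\kappa_{n+1}=\kappa_n\frac{(1-t_n)^2}{1+t_n^2}\le\kappa_n(1-t_n).$$

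Thus $\sum t_nc_n\le\kappa_0$, and $\rho_n$ tends to some $\rho>0$.

If $\sum t_n<\infty$, then $\kappa_n$ and $c_n$ have positive limits. Then $\langle X^n,f(X^n)\rangle=\rho_n^2c_n^2$ stays away from zero, so no cluster point is a solution. By (15), $t_n\ge c_n\lambda_n/(1+\lambda_n)$, so this case requires $\sum\lambda_n<\infty$.

If $\sum t_n=\infty$, then $\kappa_n\to0$, and hence $t_n\to0$. The argument of $\zeta_n$ decreases by $\arctan t_n$ at step $n$. So the cluster points are exactly the matrices $\rho vv^\top$ with $v=(e^{i\theta},0)$, $\theta\in\mathbb R$. $\square$

**Remark 2.** For each $\lambda_0$, the conclusion holds on a nonempty open set of starting points. Take $X^0=uu^\top+\eta(Qu)(Qu)^\top$ with $0<\eta<\lambda_0$. Since $u,Qu,Q^2u$ are linearly independent, $X^0-\lambda_0f(X^0)$ has one positive and two negative eigenvalues. For small $\eta$, both components of the eigenvector of the positive eigenvalue are nonzero. These properties persist near $X^0$, and Theorem 2 then applies from $X^1$ on.

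It remains to treat three Lorentz cones. The first factor will alternate between long rests and bursts of motion. The $k$th burst will turn the second factor through an angle of order $1/k$, in a direction that we choose. The third factor will follow the second, losing only a fraction $O(1/k^2)$ of its norm in that stage. The next lemma constructs the first factor.

**Lemma 4.** *There are a linear mapping $M$ preserving $L^3$, a linear functional $\psi$ with $|\psi(w)|\le\langle w,e\rangle$ on $L^3$, and constants $C,N_0$ and $q\in(0,1)$ with the following property. To each binary sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ corresponds an orbit $w^n=w^n(\sigma)\in L^3$ of $w\mapsto P_{L^3}(w-RMw)$ such that $r_n=\langle w^n,e\rangle$ and $\psi_n=\psi(w^n)$ satisfy:*

*(a) $r_0=1$ and $r_n/2\le r_{n+1}\le r_n$. If $\sigma_n=1$, then $r_{n+1}\le qr_n$.*

*(b) If $\sigma_j=\sigma'_j$ for $j<n$, then $\sum_{j\le n}\|w^j(\sigma)-w^j(\sigma')\|\le Cr_n(\sigma)$.*

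*(c) If $\sigma_j=0$ for $b\le j<a$, then $r_j\le Cr_a$ and $|\psi_j|\le C4^{j-a}r_a$ for $b\le j\le a$.*

*(d) In the situation of (c), let $N\ge N_0$. Then $\sum_{b\le j<a+N}\psi_j$ is at least $r_a/C$ if the word $\sigma_a\dots\sigma_{a+N-1}$ is $111\dots$, and at most $-r_a/C$ if it is $1010\dots$.*

**Proof.** Let $\Lambda=100$ and let $\varepsilon>0$ be small. For $w=(t,u)$ define the linear functionals

$$\alpha=\frac{\operatorname{Im}u}{\varepsilon},\qquad\beta=\frac{2(t-\operatorname{Re}u)}{\varepsilon^2},\qquad\chi=\Lambda(\alpha-\beta)-\frac52\alpha,$$

and put

$$Mw=\Big(t+\beta+\Lambda^2\varepsilon^2\beta,\ \ t+\beta+i\varepsilon\big((\Lambda-1)\alpha-\Lambda\beta\big)\Big).$$

On $L^3$ we have $\beta\ge0$ and $\alpha^2\le t\beta$, so $((\Lambda-1)\alpha-\Lambda\beta)^2\le2\Lambda^2\beta(t+\beta)$. Hence $Mw\in L^3$, and $Mw$ is interior if $\beta>0$.

For $\xi\in[-1,2]$, let $\alpha(\xi),\beta(\xi),\chi(\xi)$ be the values of these functionals at $(1,e^{i\varepsilon\xi})$. The first two are analytic in $(\varepsilon,\xi)$ and equal $\xi$ and $\xi^2$ at $\varepsilon=0$. By (3), one step sends $r(1,e^{i\varepsilon\xi})$ to $r\rho(\xi)(1,e^{i\varepsilon g(\xi)})$, where

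$$g=\frac1\varepsilon\arctan\frac{\varepsilon\Lambda(\alpha-\beta)}{1+\cos\varepsilon\xi+\beta},\qquad \rho=\frac{|1+\cos\varepsilon\xi+\beta+i\varepsilon\Lambda(\alpha-\beta)|-\beta-\Lambda^2\varepsilon^2\beta}{2}.$$

We have $g(0)=\chi(0)=0$ and $\rho(0)=1$. By (4), $\rho(\xi)<1$ for $\xi\ne0$. As $\varepsilon\to0$, the following limits hold in $C^1[-1,2]$:

$$g\to g_0=\frac{\Lambda\xi(1-\xi)}{2+\xi^2},\qquad\rho\to1,\qquad\chi-(2+\xi^2)g+\tfrac52\xi\to0. \tag{16}$$

Let $I_0=[-0.1,0.1]$, $I_1=[0.9,1.1]$ and $I=I_0\cup I_1$. We have $g_0'=\Lambda(2-4\xi-\xi^2)/(2+\xi^2)^2$, so $|g_0'|>20$ on $I$. Also $g_0(I_0)$ and $g_0(I_1)$ both contain $[-3,3]$. For small $\varepsilon$, therefore, $g(I_0)$ and $g(I_1)$ contain $I$, and on $I$ we have $|g'|\ge4$, $\rho\ge1/2$ and $|\rho'|\le1$.

By nested intervals, each $\sigma$ determines a unique $g$-orbit with $\xi_n\in I_{\sigma_n}$ for all $n$. Moreover,

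$$|\xi_j(\sigma)-\xi_j(\sigma')|\le2\cdot4^{j-n}\quad\text{if }\sigma_l=\sigma'_l\text{ for }j\le l<n. \tag{17}$$

Put $r_n=\prod_{j<n}\rho(\xi_j)$ and $w^n=r_n(1,e^{i\varepsilon\xi_n})$. Then (a) holds with $q=\max_{I_1}\rho$.

In the situation of (b), (17) gives $|\log r_j(\sigma)-\log r_j(\sigma')|\le2\cdot4^{j-n}$ for $j\le n$. Hence

$$\|w^j(\sigma)-w^j(\sigma')\|\le C4^{j-n}r_j(\sigma)\le C2^{j-n}r_n(\sigma),$$

and summation proves (b).

In the situation of (c), compare $\sigma$ with the zero sequence, whose orbit is $0$. This gives $|\xi_j|\le2\cdot4^{j-a}$ for $b\le j\le a$, and therefore

$$r_j\le4r_a,\qquad|\chi(w^j)|\le C_04^{j-a}r_a, \tag{18}$$

where $C_0$ does not depend on $\varepsilon$.

The sequences $111\dots$ and $1010\dots$ correspond to a fixed point $\xi_*\in I_1$ and a two-cycle $(\xi',\xi'')\in I_1\times I_0$. By (16), for small $\varepsilon$,

$$\chi(\xi_*)=\xi_*\big(\xi_*^2-\tfrac12\big)+o(1)\ge\tfrac14,$$

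$$\chi(\xi')+\rho(\xi')\chi(\xi'')=\xi''\big(\xi'^2-\tfrac12\big)+\xi'\big(\xi''^2-\tfrac12\big)+o(1)\le-\tfrac14.$$

For these two sequences, the sum $\sum_{j\ge0}\chi(w^j)$ equals

$$S_+=\frac{\chi(\xi_*)}{1-\rho(\xi_*)}\qquad\text{and}\qquad S_-=\frac{\chi(\xi')+\rho(\xi')\chi(\xi'')}{1-\rho(\xi')\rho(\xi'')},$$

respectively. Thus $S_\pm\to\pm\infty$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that also $\pm S_\pm\ge C_0+2$.

In the situation of (d), $\{w^{a+j}/r_a\}_{j\ge0}$ is the orbit of the shifted sequence. By (a) and (b),

$$\sum_{0\le j<N}\chi(w^{a+j})=r_a\big(S_\pm+O(q^{N/2})\big).$$

Choose $N_0$ so that the error term has absolute value at most $1$ for $N\ge N_0$. By (18), the indices $b\le j<a$ contribute at most $C_0r_a$ in absolute value. So (c) and (d) hold for $\chi$. Finally, let $\psi$ be a sufficiently small positive multiple of $\chi$. $\square$

**Theorem 3.** *Let $K=L^3\times L^3\times L^3$. There are a linear mapping $f$ with $f(K)\subseteq K$ and a starting point in $K$ for which the recursion (1) diverges.*

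**Proof.** With $M$ and $\psi$ from Lemma 4, define the positive linear mapping

$$f(w,z,x)=\Big(RMw,\ \ R\big(2\langle w,e\rangle,\,i\psi(w)\big),\ \ Rz\Big).$$

We start from $w^0(\sigma)$ and $z^0=x^0=k_0(1,1)$. Here $k_0$ is a sufficiently large integer and $\sigma$ is to be constructed. All constants below depend only on the data of Lemma 4, and not on $k_0$.

For any $\sigma$, write $z^n=\tau_n(1,e^{i\varphi_n})$. By (3) and $|\psi_n|\le r_n$,

$$\tau_n-\tfrac32r_n\le\tau_{n+1}\le\max\{0,\tau_n-\tfrac12r_n\}. \tag{19}$$

If $\sigma_j=\sigma'_j$ for $j<n$, then Lemma 4(b) and the nonexpansiveness of the projection give

$$\|z^n(\sigma)-z^n(\sigma')\|\le Cr_n(\sigma),\qquad 1/C\le r_n(\sigma')/r_n(\sigma)\le C. \tag{20}$$

*Step 1. Construction of $\sigma$.* We choose times $0=b_{k_0}=a_{k_0}<b_{k_0+1}<a_{k_0+1}<\cdots$. The sequence $\sigma$ will vanish on each $[b_k,a_k)$ and will follow one of the two patterns of Lemma 4(d) on each $[a_k,b_{k+1})$. Put $J_k=[b_k,b_{k+1})$.

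Suppose that the first $a_k$ symbols have been chosen, and that their continuation by zeros satisfies

$$(k-2)r_{a_k}\le\tau_{a_k}\le kr_{a_k}. \tag{21}$$

This is true for $k=k_0$. Let $\bar\varphi_k\in(-\pi,\pi]$ be the angle of $z^{a_k}$ for that continuation. By (20), every continuation satisfies

$$k/C\le\tau_{a_k}/r_{a_k}\le Ck,\qquad|\varphi_{a_k}-\bar\varphi_k|\le C/k\pmod{2\pi}. \tag{22}$$

Define a sign $s_k$ by $s_{k_0}=1$ and, for $k>k_0$,

$$s_k=\begin{cases}-1&\text{if }\bar\varphi_k>1/4,\\ 1&\text{if }\bar\varphi_k<-1/4,\\ s_{k-1}&\text{otherwise.}\end{cases}$$

Append the first $N_k$ symbols of $111\dots$ if $s_k=1$, and of $1010\dots$ if $s_k=-1$. Put $b_{k+1}=a_k+N_k$. For every continuation, Lemma 4(a) gives $r_{a_k+j}\le q^{j/2}r_{a_k}$ for $0\le j\le N_k$. By (19) and (22),

$$\tau_{b_{k+1}}\ge\tau_{a_k}-Cr_{a_k}\ge\tfrac12\tau_{a_k}\ge r_{a_k}\ge2^{-a_k},\qquad r_{b_{k+1}}\le q^{N_k/2}. \tag{23}$$

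By (19) and (23), we can fix $N_k\ge N_0$ so large that every continuation satisfies

$$\tau_n\ge2^{-a_k-1}>(k+1)r_n\qquad\text{for }b_{k+1}\le n\le b_{k+1}+k_02^{a_k+1}. \tag{24}$$

Now consider the continuation by zeros. Let $a_{k+1}$ be its first time $n\ge b_{k+1}$ with $\tau_n\le(k+1)r_n$. This time exists by (19), since Lemma 4(c) bounds $r_n$ away from zero. It lies beyond the range in (24). Its minimality and (19) give (21) for $k+1$. We set the symbols on $[b_{k+1},a_{k+1})$ equal to zero, which completes the induction.

From now on, $\sigma$ is the resulting infinite sequence. By (24) and $\tau_0=k_0$,

$$\sum_{n\in J_k}\tau_n\ge k_0\qquad(k\ge k_0). \tag{25}$$

*Step 2. The angle $\varphi_n$ oscillates.* Let $n\in J_k$, $a=a_k$ and $\bar q=\max\{1/4,\sqrt q\}$. Lemma 4, (19) and (23) give

$$|\psi_n|\le C\bar q^{\,|n-a|}r_a,\qquad|\tau_n-\tau_a|\le C|n-a|r_a,\qquad\tau_n\ge\tau_a/2.$$

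In particular, $|\psi_n|/\tau_n\le C/k$ by (22). By (3), we may choose the real numbers $\varphi_n$ so that $\varphi_0=0$ and

$$\varphi_{n+1}-\varphi_n=\operatorname{Arg}\Big(1+\frac{i\psi_ne^{-i\varphi_n}}{\tau_n}\Big)=\frac{\psi_n}{\tau_n}\cos\varphi_n+O\Big(\frac{\psi_n^2}{\tau_n^2}\Big).$$

It follows that

$$\sum_{n\in J_k}|\varphi_{n+1}-\varphi_n|\le\frac Ck. \tag{26}$$

Replacing $\cos\varphi_n/\tau_n$ by $\cos\varphi_a/\tau_a$ changes the main term by at most $C(1+|n-a|)\bar q^{\,|n-a|}k^{-2}$. With $\Phi_k=\varphi_{b_k}$, summation therefore gives

$$\Phi_{k+1}-\Phi_k=\frac{\cos\varphi_a}{\tau_a}\sum_{n\in J_k}\psi_n+O(k^{-2}).$$

Suppose $|\Phi_k|\le1/3$. Since $k_0$ is large, Lemma 4(d), (22) and (26) yield

$$s_k(\Phi_{k+1}-\Phi_k)\ge\frac1{Ck}. \tag{27}$$

By (22) and (26), $\bar\varphi_k$, $\Phi_{k+1}$ and all $\varphi_n$ with $n\in J_k$ lie within $0.02$ of $\Phi_k$. If $|\Phi_k|>0.27$, then $s_k$ is opposite in sign to $\Phi_k$, so $|\Phi_{k+1}|<|\Phi_k|$. Otherwise $|\Phi_{k+1}|\le0.29$. By induction, $|\Phi_k|\le1/3$ for all $k$, and $|\varphi_n|\le1/2$ for all $n$.

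Since $\sum1/k=\infty$, (27) shows that $s_k$ changes sign infinitely often. By the rule defining $s_k$, each of the inequalities $\Phi_k>1/5$ and $\Phi_k<-1/5$ then holds infinitely often.

*Step 3. The third factor follows without vanishing.* Write $x^n=t_n(1,e^{i\theta_n})$ with $\theta_0=0$, and put $d_n=\theta_n-\varphi_n$ and $\mu_n=\tau_n/(4k_0)$. By (3), $\theta_{n+1}$ is the argument of $v_n=t_ne^{i\theta_n}+\tau_ne^{i\varphi_n}$, and $t_{n+1}=(t_n-\tau_n+|v_n|)/2$.

If $|d_n|\le1$, then $|v_n|\ge\tau_n$, and $\theta_{n+1}$ lies between $\theta_n$ and $\varphi_n$. By induction, $t_n>0$, $|\theta_n|\le1/2$ and $|d_n|\le1$ for all $n$. Lemma 1 gives $t_n,\tau_n\le k_0$. So $t_n+\tau_n\cos d_n\le|v_n|\le2k_0$, and therefore

$$t_n-t_{n+1}\le k_0\mu_nd_n^2,\qquad|\theta_{n+1}-\theta_n|\ge\frac{\tau_n|\sin d_n|}{|v_n|}\ge\mu_n|d_n|. \tag{28}$$

Consequently,

$$|d_{n+1}|\le(1-\mu_n)|d_n|+|\varphi_{n+1}-\varphi_n|. \tag{29}$$

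By (25) and (26), $|d_{b_{k+1}}|\le\exp(-1/4)|d_{b_k}|+C/k$. Since $d_0=0$, induction gives $|d_{b_k}|\le C/k$. Then (26) and (29) give

$$\max_{n\in J_k}|d_n|\le C/k,\qquad\sum_{n\in J_k}\mu_n|d_n|\le C/k.$$

By (28), for large $k_0$,

$$\sum_n(t_n-t_{n+1})\le k_0\sum_{k\ge k_0}\frac C{k^2}\le\frac{k_0}2.$$

Thus $t_n\ge k_0/2$ for all $n$, and $\theta_n-\varphi_n\to0$. By Step 2, $\{x^n\}$ diverges. $\square$

**Theorem 4.** *Let $K$ be a finite-dimensional symmetric cone.*

*(a) The recursion (1) converges for every affine $f$ with $f(K)\subseteq K$ and every $x^0\in K$ if and only if $K$ is isometric to a product of half-lines and at most two Lorentz cones. The same is true with "linear" in place of "affine".*

*(b) The recursion (1) converges for every polynomial $f$ of degree at most two with $f(K)\subseteq K$ and every $x^0\in K$ if and only if $K$ is isometric to an orthant.*

**Proof.** Sufficiency is Theorem 1 in (a). In (b) it is a case of [1, Theorem 1], because on an orthant each coordinate decreases.

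For necessity, let $K_0$ be a self-dual cone and $J$ a linear isometric embedding with $J(K_0)\subseteq K$. Then $J^\top(K)\subseteq K_0$ by self-duality, and $P_KJ=JP_{K_0}$ by (2). So if $f_0$ is positive on $K_0$, then $f=J\circ f_0\circ J^\top$ is positive on $K$. Moreover, $J$ carries the sequences generated by $f_0$ to sequences generated by $f$. This construction preserves linearity and does not raise the degree.

A symmetric cone not of the form in (a) contains an isometric copy of $S^3_+$ or of $L^3\times L^3\times L^3$, so Theorem 2 or Theorem 3 applies. Any remaining cone other than an orthant contains an isometric copy of $L^3$, so Example 1 applies. $\square$

## 4. Conclusions

Among symmetric cones, the isotonicity hypothesis of [1, Theorem 1] cannot be weakened, even for positive mappings of degree two. For positive affine mappings it can be weakened, and the exact limit is two Lorentz factors. These may have any dimensions and may be accompanied by any number of half-lines.

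What fails for positive mappings is convergence of the iterates to a single point. For continuous positive $f$ on a self-dual cone, Lemma 1 shows that the sequence (1) is bounded and that its steps tend to zero. All its cluster points therefore solve $NCP(f,K)$.

On $S^3_+$ divergence occurs from an open set of starting points, whereas the starting point in Theorem 3 is specially constructed. We do not know whether, for a positive linear mapping on a product of Lorentz cones, the recursion converges from almost every starting point.

## References

[1] S.Z. Németh, Iterative methods for nonlinear complementarity problems on isotone projection cones, J. Math. Anal. Appl. 350 (2009) 340–347.

[2] G. Isac, A.B. Németh, Projection methods, isotone projection cones, and the complementarity problem, J. Math. Anal. Appl. 153 (1990) 258–275.

[3] G. Isac, A.B. Németh, Every generating isotone projection cone is latticial and correct, J. Math. Anal. Appl. 147 (1990) 53–62.

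[4] M. Abbas, S.Z. Németh, Solving nonlinear complementarity problems by isotonicity of the metric projection, J. Math. Anal. Appl. 386 (2012) 882–893.

[5] S.Z. Németh, G. Zhang, Extended Lorentz cones and mixed complementarity problems, J. Global Optim. 62 (2015) 443–457.

[6] Y. Gao, S.Z. Németh, R. Sznajder, The monotone extended second order cone and mixed complementarity problems, arXiv:2103.04830, 2021.

[7] S.Z. Németh, Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems, arXiv:2608.21005, 2026.

[8] H.H. Bauschke, T.T. Tung, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002, 2026.

[9] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[10] R.L. Devaney, An Introduction to Chaotic Dynamical Systems, second ed., Addison–Wesley, Redwood City, 1989.

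[11] J.-J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, C. R. Acad. Sci. Paris 255 (1962) 238–240.

[12] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, Oxford, 1994.
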